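\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Sum}{\mathcal{S}}

\title{A Short Proof of the Convergence Rate of Spectral Covariance Calculations for Stationary Markov Random Fields with Bounded Spectral Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\cite{guinness2015} studied a fast Fourier transform method for computing the covariances of a stationary Markov random field on $\Z^2$. They proved that, when the spectral density is bounded, the error at the lags of the observation grid decays faster than any power of the shorter side of the computing grid. Their proof combines an aliasing formula, a theorem on the decay of Fourier coefficients, and an estimate of an infinite lattice sum. We give a proof that needs none of these. A finite geometric sum splits the spectral density into a trigonometric polynomial, on which the method is exact, and a uniformly small remainder. Under the same assumptions, this gives an exponential rate with explicit constants. The splitting also bounds the relative error in the covariance matrix of any set of locations in the observation grid.
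\end{abstract}

\section{Introduction}

Gaussian Markov random fields are a standard model for images, satellite products, and other data recorded on a grid \citep{rue2005}. Let $Z(\bm{x})$, $\bm{x} \in \Z^2$, be such a field, stationary and with mean zero. The model is specified by a real, symmetric, finitely supported function $\eta$ on $\Z^2$. Given the rest of the field, $Z(\bm{x})$ has mean $-\sum_{\bm{k} \neq \bm{0}} \eta(\bm{k}) Z(\bm{x}+\bm{k})/\eta(\bm{0})$. The spectral density $f \geq 0$ and the covariance at lag $\bm{h} = \bm{x}-\bm{y}$ are
\begin{align}\label{model}
f(\bm{\omega}) = \bigg( \sum_{\bm{k} \in \Z^2} \eta(\bm{k}) e^{i\bm{\omega}'\bm{k}} \bigg)^{-1},
\qquad
K(\bm{h}) = \int_{[0,2\pi]^2} f(\bm{\omega}) e^{i\bm{\omega}'\bm{h}} \, d\bm{\omega}.
\end{align}

The exact likelihood calculations of \cite{rue2005} and \cite{guinness2015} take these covariances as input, and the integral rarely has a closed form. \cite{besag1995} suggested evaluating it numerically. \cite{guinness2015} replace it with a sum over Fourier frequencies, and their Theorem 1 states that the error decays faster than any power of the grid size if $f$ is bounded. Their proof writes the error as an infinite sum of covariances at distant lags, using a formula of \cite{guinness2017}, and then estimates the terms. \cite{strohmer2002} argues in a similar way for a one-dimensional problem on circulant matrices. The sum over frequencies is also a periodic trapezoidal rule, whose exponential convergence for analytic integrands is classical \citep{trefethen2014}.

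This paper proves the theorem of Guinness and Ipsen from one algebraic identity. If $0 < a \leq f \leq b$ and $u = 1 - a/f$, then
\begin{align}\label{identity}
f = a(1 + u + \cdots + u^{m-1}) + f u^m.
\end{align}
The Markov property makes the first term a trigonometric polynomial, which contributes no error on a large enough grid. The second term is at most $b(1-a/b)^m$. The argument involves no derivatives of $f$, no Fourier inversion, no contour integrals, and no information about the decay of $K$.

Both of the underlying ideas are old. Bounding a quadrature error by subtracting a function on which the rule is exact is a standard device; see \cite{kurganov2009} for periodic integrands and \citet[Theorem 3.9]{frommer2021} for a matrix analogue. Approximating an inverse by a polynomial is the method of \cite{demko1984} for band matrices. Identity \eqref{identity} is the truncated Neumann series, which \citet[Lemma 2.1]{bickel2012} use for the same purpose, and which underlies the walk-sum expansions of \cite{malioutov2006}. Our contribution is to observe that the two ideas together prove the theorem directly.

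Section \ref{resultsection} states the theorem and two refinements and compares the proof with existing arguments. Section \ref{discussionsection} discusses its scope. Appendix \ref{proofsection} contains the proofs, which do not rely on any of the works cited.

\section{Convergence of the Covariance Calculations}\label{resultsection}

We begin with the constants that appear in the bounds.

\vskip11pt

\noindent {\bf Definition}: A {\it trigonometric polynomial of degree at most $d$} is a linear combination of the functions $e^{i\bm{\omega}'\bm{k}}$ with $\bm{k} \in \Z^2$ and $|k_1|, |k_2| \leq d$.

\vskip10pt

The degree of a product is at most the sum of the degrees. By \eqref{model}, $1/f$ is a trigonometric polynomial of degree at most $r$, for some integer $r \geq 1$. Since $1/f \leq \sum_{\bm{k}} |\eta(\bm{k})|$, the density is bounded away from zero. If it is also bounded above, we may therefore fix constants with
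\begin{align}\label{constants}
0 < a < b < \infty, \qquad a \leq f \leq b, \qquad c = \frac{a}{rb}.
\end{align}

The observations lie in a rectangular grid of size $\bm{n} = (n_1,n_2)$ with $n_1 \leq n_2$, so every lag $\bm{h}$ between two of them satisfies $|h_\ell| \leq n_\ell$ for $\ell = 1,2$. For a positive integer $J$, the computed covariance is
\begin{align}\label{riemann}
K(\bm{h};J,\bm{n}) = \frac{4\pi^2}{n_1 n_2 J^2} \sum_{j_1=0}^{n_1J-1} \, \sum_{j_2=0}^{n_2J-1} f(\bm{\omega}_{\bm{j}}) e^{i\bm{\omega}_{\bm{j}}'\bm{h}},
\qquad
\bm{\omega}_{\bm{j}} = \Big( \frac{2\pi j_1}{n_1J}, \frac{2\pi j_2}{n_2J} \Big).
\end{align}

\begin{theorem}\label{maintheorem}
Suppose that the spectral density $f$ of a stationary Markov random field on $\Z^2$ is bounded above, and let $b$ and $c$ be as in \eqref{constants}.
\begin{enumerate}
\item[(a)] For every $\bm{h} \in \Z^2$, with $L = \min_{\ell} (n_\ell J - |h_\ell|)$,
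\begin{align*}
|K(\bm{h}) - K(\bm{h};J,\bm{n})| \leq 8\pi^2 b \, e^{-cL}.
\end{align*}
\item[(b)] If $J \geq 2$ and $|h_\ell| \leq n_\ell$ for $\ell = 1,2$, then for every $p \in \N$,
\begin{align*}
|K(\bm{h}) - K(\bm{h};J,\bm{n})| \leq \frac{C_p}{(n_1J)^p}, \qquad C_p = 8\pi^2 b \, p! \, (2/c)^p.
\end{align*}
\end{enumerate}
\end{theorem}

\noindent Part (b) is Theorem 1 of \cite{guinness2015}, with an explicit constant that does not depend on $J$, $\bm{n}$, or $\bm{h}$. The condition on the lag is their standing assumption that the locations lie in the observation grid. A uniform bound requires some such condition: for $f \equiv 1$, the error at $\bm{h} = (n_1J,0)$ is $4\pi^2$. Part (a) also covers lags outside the grid. Since $L \geq n_1J - \max_\ell |h_\ell|$, the bound in (b) holds at any lag once $C_p$ is multiplied by $\exp(c \max_\ell |h_\ell|)$.

\subsection{Covariance Matrices and Sharper Rates}

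Two refinements follow from the same argument, although neither is needed for Theorem \ref{maintheorem}. The first uses the fact that the remainder in \eqref{identity} is nonnegative to control a whole covariance matrix at once.

\begin{proposition}\label{matrixprop}
Let $f$ be as in Theorem \ref{maintheorem}, let $J \geq 2$, and let $\bm{x}_1,\ldots,\bm{x}_N$ be distinct locations in the observation grid. Define $\Sigma[s,t] = K(\bm{x}_s-\bm{x}_t)$, $\Sigma_J[s,t] = K(\bm{x}_s-\bm{x}_t;J,\bm{n})$, and $\varepsilon = e^{-c n_1 (J-1)}$. Then for every $\bm{v} \in \R^N$,
\begin{align*}
(1-\varepsilon) \, \bm{v}'\Sigma\bm{v} \leq \bm{v}'\Sigma_J\bm{v} \leq (1-\varepsilon)^{-1} \, \bm{v}'\Sigma\bm{v}.
\end{align*}
\end{proposition}

\noindent Thus the eigenvalues of $\Sigma^{-1}\Sigma_J$ lie between $1-\varepsilon$ and $(1-\varepsilon)^{-1}$. In particular, the two log determinants differ by at most $N|\log(1-\varepsilon)|$, whatever the pattern of missing values.

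The rate $c$ is conservative when $b/a$ is large. The second refinement improves it by replacing $u^m$ with a Chebyshev polynomial, following \cite{demko1984}.

\begin{proposition}\label{chebprop}
Let $f$ and $L$ be as in Theorem \ref{maintheorem}, with $L > 0$, and let $q = (\sqrt{b}-\sqrt{a})/(\sqrt{b}+\sqrt{a})$. Then
\begin{align*}
|K(\bm{h}) - K(\bm{h};J,\bm{n})| \leq 16\pi^2 b \, q^{L/r}.
\end{align*}
\end{proposition}

\noindent For example, let $1/f(\bm{\omega}) = \kappa^2 + 4 - 2\cos\omega_1 - 2\cos\omega_2$ with $\kappa = 1/5$, and let $\bm{n} = (100,100)$ and $J = 3$. We can take $r = 1$, $b = 25$, and $b/a = 201$, and $L \geq 200$ at every lag in the grid. Here the bound in Theorem \ref{maintheorem} is too large to be useful, while Proposition \ref{chebprop} guarantees an error below $3 \times 10^{-9}$.

\subsection{Existing Approaches to the Error Bound}

We know of three established routes to bounds like Theorem \ref{maintheorem}, and we list what each one requires.

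\vskip12pt

\noindent {\it Aliasing and Smoothness}: \cite{guinness2015} show that $f$ is infinitely differentiable and invoke a result on Fourier coefficients \citep[Lemma 9.5]{korner1989} to obtain $K(\bm{h}) = O(\|\bm{h}\|^{-p})$. They also invoke the aliasing formula
\begin{align*}
K(\bm{h};J,\bm{n}) = \sum_{\bm{k} \in \Z^2} K(h_1 + k_1n_1J, \, h_2 + k_2n_2J),
\end{align*}
which rests on the representation of $f$ by its Fourier series. They then sum the terms with $\bm{k} \neq \bm{0}$ over shells, treating the three nearest terms separately. The resulting series converges for $p \geq 3$, and the remaining cases are deduced from $p = 3$. None of these steps occurs in our proof.

\vskip12pt

\noindent {\it Exponential Decay or Analyticity}: An exponential rate follows from the aliasing formula if $K$ is known to decay exponentially. \citet[Theorem 2.6]{strohmer2002} takes this route in one dimension, obtaining the decay from a theorem on inverses of infinite matrices. Alternatively, one can continue $f$ to a complex neighborhood in which $1/f$ has no zeros, and then shift contours or compute residues \citep{trefethen2014}. Our proof reaches an exponential rate without a decay theorem or complex analysis.

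\vskip12pt

\noindent {\it Best Approximation}: The error of the trapezoidal rule is at most a constant times the error of best uniform approximation by trigonometric polynomials of suitable degree. For smooth $f$, the latter is bounded by a bivariate form of Jackson's theorem. This route is the closest to ours, but its work lies in the approximation theorem. Identity \eqref{identity} supplies the polynomial and its error in one line, so that theorem and the smoothness of $f$ are both unnecessary.

\section{Discussion}\label{discussionsection}

The original proof uses the Markov property only to conclude that $f$ is smooth. The simplification comes from keeping the stronger fact that $1/f$ is a trigonometric polynomial, because every polynomial in $1/f$ is then a trigonometric polynomial too. As there is no lattice sum to estimate, the dimension plays no role. The proof of Theorem \ref{maintheorem} applies on $\Z^d$ with $4\pi^2$ replaced by $(2\pi)^d$ and $n_1$ the shortest side of the grid.

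The same feature limits the scope of the argument. The aliasing proof extends to smooth spectral densities that are not Markov, for which the first term of \eqref{identity} need not be a trigonometric polynomial. Neither proof covers unbounded spectral densities, such as those of intrinsic autoregressions. Both cases lie outside the hypotheses of the original theorem.

\appendix

\section{Proofs}\label{proofsection}

For a continuous function $g$ on $[0,2\pi]^2$, write
\begin{align*}
\Int(g) = \int_{[0,2\pi]^2} g(\bm{\omega}) \, d\bm{\omega},
\qquad
\Sum(g) = \frac{4\pi^2}{n_1n_2J^2} \sum_{\bm{j}} g(\bm{\omega}_{\bm{j}}),
\end{align*}
where the sum runs over the $n_1n_2J^2$ frequencies in \eqref{riemann}.

\setcounter{theorem}{0}
\begin{theorem}
Suppose that the spectral density $f$ of a stationary Markov random field on $\Z^2$ is bounded above, and let $b$ and $c$ be as in \eqref{constants}. Then $|K(\bm{h}) - K(\bm{h};J,\bm{n})|$ is at most
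\begin{enumerate}
\item[(a)] $8\pi^2 b \, e^{-cL}$ for every $\bm{h} \in \Z^2$, where $L = \min_{\ell} (n_\ell J - |h_\ell|)$;
\item[(b)] $8\pi^2 b \, p! \, (2/c)^p (n_1J)^{-p}$ for every $p \in \N$, if $J \geq 2$ and $|h_\ell| \leq n_\ell$ for $\ell = 1,2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D(g) = \Int(g \, e^{i\bm{\omega}'\bm{h}}) - \Sum(g \, e^{i\bm{\omega}'\bm{h}})$, so that the error is $D(f)$. The map $D$ is linear, and $|D(g)| \leq 8\pi^2 \max|g|$. This gives (a) when $L \leq 0$, so assume $L > 0$.

First, $D$ vanishes on trigonometric polynomials of degree less than $L$. Indeed, let $|k_1|,|k_2| < L$ and $\bm{s} = \bm{h}+\bm{k}$, so that $|s_\ell| < n_\ell J$ for $\ell = 1,2$. If $\bm{s} = \bm{0}$, then $\Int(e^{i\bm{\omega}'\bm{s}})$ and $\Sum(e^{i\bm{\omega}'\bm{s}})$ both equal $4\pi^2$. If some $s_\ell \neq 0$, both are zero: the integral over $\omega_\ell$ vanishes, and the sum over $j_\ell$ contributes the factor $(z^{n_\ell J}-1)/(z-1) = 0$, where $z = e^{2\pi i s_\ell/(n_\ell J)} \neq 1$.

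Now let $u = 1 - a/f$ and $m = \lceil L/r \rceil$. Then $u$ is a trigonometric polynomial of degree at most $r$, and $0 \leq u \leq 1 - a/b \leq e^{-a/b}$. Since $f(1-u) = a$,
\begin{align*}
f - fu^m = a(1 + u + \cdots + u^{m-1}),
\end{align*}
which has degree at most $(m-1)r < L$. Therefore
\begin{align*}
|D(f)| = |D(fu^m)| \leq 8\pi^2 b \, e^{-am/b} \leq 8\pi^2 b \, e^{-cL},
\end{align*}
which is (a). In case (b) we have $L \geq n_1(J-1) \geq n_1J/2$, and the bound follows from $e^{-t} \leq p!/t^p$ with $t = cn_1J/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{matrixprop}]
Let
\begin{align*}
w(\bm{\omega}) = \sum_{s,t} v_s v_t \, e^{i\bm{\omega}'(\bm{x}_s - \bm{x}_t)} = \Big| \sum_s v_s e^{i\bm{\omega}'\bm{x}_s} \Big|^2 \geq 0,
\end{align*}
so that $\bm{v}'\Sigma\bm{v} = \Int(fw)$ and $\bm{v}'\Sigma_J\bm{v} = \Sum(fw)$. Take $u = 1-a/f$, $m = \lceil n_1(J-1)/r \rceil$, and $P = f - fu^m$. Then $(1-\varepsilon)f \leq P \leq f$, and $P$ has degree less than $n_1(J-1)$. Every lag $\bm{x}_s - \bm{x}_t$ has $L \geq n_1(J-1)$, so the exactness established in the preceding proof gives $\Int(Pw) = \Sum(Pw)$. Since $\Int$ and $\Sum$ preserve inequalities,
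\begin{align*}
(1-\varepsilon)\,\Int(fw) \leq \Int(Pw) = \Sum(Pw) \leq \Sum(fw).
\end{align*}
Exchanging $\Int$ and $\Sum$ gives the other inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{chebprop}]
Let $m = \lceil L/r \rceil$. The Chebyshev polynomial $T_m$ has degree $m$ and satisfies $T_m((z+z^{-1})/2) = (z^m+z^{-m})/2$ for complex $z \neq 0$. Taking $|z| = 1$ shows that $|T_m| \leq 1$ on $[-1,1]$, and taking $z = q$ shows that $T_m((a+b)/(b-a)) \geq q^{-m}/2$. Hence the polynomial
\begin{align*}
R(t) = T_m\Big( \frac{a+b-2abt}{b-a} \Big) \Big/ \, T_m\Big( \frac{a+b}{b-a} \Big)
\end{align*}
satisfies $|R| \leq 2q^m$ on $[1/b,1/a]$. Because $R(0) = 1$, the function $f - fR(1/f)$ is a polynomial of degree $m-1$ in $1/f$, and so a trigonometric polynomial of degree at most $(m-1)r < L$. With $D$ as in the proof of Theorem \ref{maintheorem},
\[
|D(f)| = |D(fR(1/f))| \leq 16\pi^2 b \, q^m \leq 16\pi^2 b \, q^{L/r}. \qedhere
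\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Besag and Kooperberg(1995)]{besag1995}
Besag, J. and Kooperberg, C. (1995).
On conditional and intrinsic autoregressions.
{\it Biometrika}, 82, 733--746.

\bibitem[Bickel and Lindner(2012)]{bickel2012}
Bickel, P. and Lindner, M. (2012).
Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics.
{\it Theory of Probability and Its Applications}, 56, 1--20. Numbering as in arXiv:1002.4545.

\bibitem[Demko et~al.(1984)]{demko1984}
Demko, S., Moss, W.~F., and Smith, P.~W. (1984).
Decay rates for inverses of band matrices.
{\it Mathematics of Computation}, 43, 491--499.

\bibitem[Frommer et~al.(2021)]{frommer2021}
Frommer, A., Schimmel, C., and Schweitzer, M. (2021).
Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions.
{\it SIAM Journal on Matrix Analysis and Applications}, 42, 1290--1318. Numbering as in arXiv:2009.01589.

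\bibitem[Guinness and Fuentes(2017)]{guinness2017}
Guinness, J. and Fuentes, M. (2017).
Circulant embedding of approximate covariances for inference from Gaussian data on large lattices.
{\it Journal of Computational and Graphical Statistics}, 26, 88--97.

\bibitem[Guinness and Ipsen(2015)]{guinness2015}
Guinness, J. and Ipsen, I.~C.~F. (2015).
Efficient computation of Gaussian likelihoods for stationary Markov random field models.
arXiv:1506.00138.

\bibitem[K\"orner(1989)]{korner1989}
K\"orner, T.~W. (1989).
{\it Fourier Analysis}. Cambridge University Press.

\bibitem[Kurganov and Rauch(2009)]{kurganov2009}
Kurganov, A. and Rauch, J. (2009).
The order of accuracy of quadrature formulae for periodic functions.
In {\it Advances in Phase Space Analysis of Partial Differential Equations}. Birkh\"auser.

\bibitem[Malioutov et~al.(2006)]{malioutov2006}
Malioutov, D.~M., Johnson, J.~K., and Willsky, A.~S. (2006).
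Walk-sums and belief propagation in Gaussian graphical models.
{\it Journal of Machine Learning Research}, 7, 2031--2064.

\bibitem[Rue and Held(2005)]{rue2005}
Rue, H. and Held, L. (2005).
{\it Gaussian Markov Random Fields: Theory and Applications}. Chapman \& Hall/CRC.

\bibitem[Strohmer(2002)]{strohmer2002}
Strohmer, T. (2002).
Four short stories about Toeplitz matrix calculations.
{\it Linear Algebra and its Applications}, 343--344, 321--344. Numbering as in arXiv:math/0010243.

\bibitem[Trefethen and Weideman(2014)]{trefethen2014}
Trefethen, L.~N. and Weideman, J.~A.~C. (2014).
The exponentially convergent trapezoidal rule.
{\it SIAM Review}, 56, 385--458.

\end{thebibliography}

\end{document}
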